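\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\alph{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\eps}{\varepsilon}

\title{Giant cycles and the Euler characteristic of high-dimensional random
$\ell^\infty$-Vietoris-Rips complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the Vietoris-Rips complex, in the uniform norm and at scale
$\delta$, of a Poisson process of intensity $t$ on the $d$-dimensional torus, with
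$d\delta$ small. For all $1\le k<d$ we show that the $k$-cycles of the torus appear in
the complex when $t\delta^d$ is between $d\,e^{-14d/k}$ and $64\,d\,e^{-d/(512k)}$.
The $k$-th zero of the expected Euler characteristic lies in the same window.
Nevertheless, for fixed $k\ge2$, real coefficients and $d\to\infty$, the cycles appear
at an intensity that is exponentially smaller than this zero. The bound comes from an
entropy maximization on the real line, which gives the exact exponential rate of the
threshold for subcomplexes of large minimal degree.
\end{abstract}

\section{Introduction}

A complex built on a sample is useful in topological data analysis once it contains the
cycles of the space from which the sample was drawn. The moment at which this happens is
hard to locate, whereas the expected $\mathbf f$-vector and the expected Euler
characteristic can often be computed. We ask how much these quantities reveal about that
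moment when the dimension is large. For background on random geometric complexes we refer
to \cite{BK}.

Let $\eta$ be a stationary Poisson process of intensity $t$ on $\T^d=\R^d/\Z^d$ and let
$\delta\in(0,\frac14)$. The simplices of $\VR=\VR^\infty(\eta,\delta)$ are the subsets of
$\eta$ whose pairwise uniform distances are at most $\delta$. This complex is the nerve
of the cubes of side $\delta$ centered at the points of $\eta$. We put
\[
 \lambda:=t\delta^d,
\]
so that these cubes cover the expected volume fraction $1-e^{-\lambda}$.

Grygierek \cite{Gry} proved Gaussian and Poisson limit theorems for the number $F_k$ of
$k$-simplices of this model in the unit cube, as $d\to\infty$ and $d\delta\to0$. His
computations rest on the fact that the relevant integrals are $d$-th powers of
one-dimensional ones. On the torus his upper bound for the expectation is an identity:
\begin{equation}\label{eq:f}
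 \E F_k=\frac{t\lambda^k(k+1)^d}{(k+1)!}.
\end{equation}
Taking the alternating sum gives the formula of \cite{DFRV},
\begin{equation}\label{eq:chi}
 \E\chi(\VR)=-\delta^{-d}\sum_{j\ge1}\frac{(-\lambda)^jj^d}{j!}
 =-\delta^{-d}e^{-\lambda}\,T_d(-\lambda),
\end{equation}
where $T_d$ is the Touchard polynomial. By \cite{Har} we have
$T_d(x)=x\prod_{j=1}^{d-1}(x+z_j)$ with $0<z_1<\dots<z_{d-1}$. Thus $z_k=z_k(d)$ is the
$k$-th positive zero of the expected Euler characteristic.

Affine interpolation on each simplex defines a map $\iota:\VR\to\T^d$. Following
Bobrowski and Skraba \cite{BSb}, we call a $k$-cycle \emph{giant} if its image in
$H_k(\T^d)$ is non-zero. A subcomplex $Y$ \emph{carries all giant $k$-cycles} if
$\iota_*:H_k(Y)\to H_k(\T^d)$ is onto. For Euclidean balls and fixed $d$, it is shown in
\cite{BSb} that giant $k$-cycles appear at positive and finite values of $\lambda$ for
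$1\le k<d$. In \cite{BSa} the same authors simulated four models in dimensions $2$, $3$
and $4$ and found that they appear close to the $k$-th zero of the expected Euler
characteristic. For $k=1$ this rule goes back to Mecke and Wagner \cite{MW}. Related
transitions are studied in \cite{DKS,HV}.

In high dimensions, the case $k=1$ is ordinary continuum percolation, with critical value
asymptotic to $2^{-d}$; see \cite{Pen} for balls and \cite{GL} for symmetric convex
grains. The case $k=d-1$ is dual to void percolation, for which we refer to \cite{CM}.
Betti numbers of the present model were studied in \cite{BHRW}, in a sparse regime
without percolation. Here we treat all degrees, and we show that the Euler characteristic
predicts the thresholds on a coarse scale but misses their exponential rate.

\subsection{Main results}

We first locate the zeros.

\begin{lemma}\label{lem:zeros}
For all $1\le k<d$ we have $d\,e^{-8d/k}\le z_k\le14\,d\,e^{-d/(149k)}$. For fixed $k$
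and $d\to\infty$,
\[
 z_k\sim(k+1)\Big(\frac k{k+1}\Big)^d .
\]
\end{lemma}

By \eqref{eq:f}, the last expression is the value of $\lambda$ at which
$\E F_k=\E F_{k-1}$. The thresholds for giant cycles obey a two-sided bound of the same
form as the zeros, with no restriction on the relation between degree and dimension.

\begin{theorem}[All Degrees]\label{thm:all}
There are absolute constants $c,\delta_0>0$ such that for all $1\le k<d$ and
$\delta\le\delta_0/d$ the following holds with probability at least
$1-\exp(-cd/\sqrt\delta)$, for coefficients in $\Z$ and in every field.
\begin{enumerate}
\item If $\lambda\le d\,e^{-14d/k}$, then $\VR$ has no giant $k$-cycle.
\item If $\lambda\ge64\,d\,e^{-d/(512k)}$, then $\VR$ carries all giant $k$-cycles.
\end{enumerate}
\end{theorem}

For the finer behavior we need a one-dimensional constant. Writing $h(\cdot\mid\cdot)$ for
conditional differential entropy, let
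\[
 h_k:=\sup h(X_0\mid X_1,\dots,X_k).
\]
The supremum runs over all exchangeable vectors $(X_0,\dots,X_k)$ of real random variables
that have a bounded, compactly supported density and satisfy $|X_i-X_j|\le1$ for all
$i,j$. Clearly $0\le h_k\le\log2$.

\begin{lemma}\label{lem:h}
For all $k\ge2$ we have $h_k>\log(1+\frac1k)$. Moreover $h_2\ge\frac43\log2-\frac12$ and
$\liminf_{k\to\infty}kh_k>\frac65$.
\end{lemma}

For a given $k$, the \emph{$K$-core} of $\VR$ is the union of all pure $k$-dimensional
subcomplexes in which every $(k-1)$-simplex lies in at least $K$ simplices of dimension
$k$.

\begin{theorem}[Entropy Threshold]\label{thm:entropy}
Fix $k\ge1$ and $\eps>0$. There are $\beta>0$ and $d_0$ such that for $d\ge d_0$ and
$\delta\le1/(800d)$ the following holds with probability at least
$1-\exp(-\sqrt{d/\delta})$.
\begin{enumerate}
\item If $\lambda\ge e^{-(h_k-\eps)d}$, then the $e^{\beta d}$-core, and hence $\VR$,
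carries all giant $k$-cycles with real coefficients.
\item If $\lambda\le e^{-(h_k+\eps)d}$, then the $d$-core has no giant $k$-cycle, for any
coefficients.
\end{enumerate}
In particular, for $d\le K\le e^{o(d)}$ the threshold for real giant $k$-cycles in the
$K$-core is $\lambda=e^{-(h_k+o(1))d}$.
\end{theorem}

\begin{corollary}\label{cor}
Let $d\to\infty$ and $d\delta\to0$. The following holds with probability tending to one.
\begin{enumerate}
\item If $\lambda\in(0,\infty)$ is fixed, the largest $k<d$ for which $\VR$ has a giant
$k$-cycle lies between $d/(513\log d)$ and $15d/\log d$.
\item For each fixed $k\ge2$ there is $c_k>0$ such that $\VR$ carries all real giant
$k$-cycles already at $\lambda=e^{-c_kd}z_k$. If $k$ exceeds an absolute constant, $c_k$
can be chosen so that $\VR$ also carries all real giant cycles of degree
$\lfloor6k/5\rfloor$ at this value of $\lambda$.
\end{enumerate}
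\end{corollary}

For instance, real giant $2$-cycles are present at $\lambda=0.655^d$, while
$z_2\sim3(2/3)^d$. In part b) the ratio $\E F_k/\E F_{k-1}$ is exponentially small, so a
typical $(k-1)$-simplex lies in no $k$-simplex. The giant cycles that we construct use
only a rare family of simplices, whose coordinates follow an almost optimal law in the
definition of $h_k$.

\begin{remark}
The sign of the discrepancy in b) is the one predicted in \cite[Conjecture~4.1]{BSa},
although the cube model is not among those simulated there. We have not optimized the
constants in Theorem~\ref{thm:all}. For the full complex and $k\ge2$ we do not determine
the exact exponential rate of the threshold: Theorem~\ref{thm:entropy}~b) does not exclude
that giant cycles outside the core appear still earlier. We also do not know whether
Theorem~\ref{thm:entropy}~a) holds over finite fields.
\end{remark}

Section~\ref{sec:pre} collects tools from topology, percolation and information theory.
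Section~\ref{sec:sampling} contains the main new ingredient. It shows that cycles in
tensor powers of an arbitrary partite complex can be rerouted through a sparse random set
of vertices. The results above are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

From now on we rescale by $L:=1/\delta$. Thus $\eta$ has intensity $\lambda$ on
$\T^d=\R^d/L\Z^d$ and the distance parameter is $1$. We identify subsets of the torus with
their periodic lifts. Distances and diameters refer to the uniform norm unless stated
otherwise. We write $\Lambda_d$ for Lebesgue measure and
$Q_r(x):=x+[-\frac r2,\frac r2]^d$.

\subsection{Two topological facts}

We call a finite union of compact polytopes in $\T^d$ \emph{small} if all connected
components of its lift have diameter less than $L/4$. The first lemma is a form of the
duality used in \cite{BSb}.

\begin{lemma}\label{lem:dual}
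If $S$ is small, then $H_k(S)\to H_k(\T^d)$ vanishes for $k\ge1$ and any coefficients, and
$H_k(\T^d\setminus S;\Z)\to H_k(\T^d;\Z)$ is onto for $k<d$.
\end{lemma}

\begin{proof}
Each component of $S$ lies in a contractible box, so the inclusion vanishes on homology
and cohomology of positive degree. By duality \cite[Theorem~3.44]{Hat}, the map
$H_k(\T^d)\to H_k(\T^d,\T^d\setminus S)$ is identified with the restriction
$H^{d-k}(\T^d)\to H^{d-k}(S)$. It is therefore zero, and the exact sequence of the pair
gives the claim.
\end{proof}

The second lemma is a variant of a well-known criterion, see \cite{Mes,Kah}.

\begin{lemma}\label{lem:conn}
Let $k\ge0$. If every set of at most $2k$ vertices of a finite graph is contained in the
closed neighborhood of some vertex, then its clique complex is $(k-1)$-connected.
\end{lemma}

\begin{proof}
For $k=0$ the assertion is that the complex is non-empty. For $k\ge1$ cover it by the
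closed stars of the vertices, which are cones. An intersection of $m$ stars,
$2\le m\le k+1$, is the clique complex of an induced subgraph that satisfies the hypothesis
with $2k-m\ge2(k-m+1)$ in place of $2k$. By induction it is $(k-m)$-connected. The nerve
has a complete $k$-skeleton, so the nerve theorem \cite[Theorem~10.6]{Bjo} applies.
\end{proof}

\subsection{Skeletons of large connected sets}

We use the dyadic scheme of Sznitman in the form given by R\'ath \cite{Rat}, with a norm
adapted to the overlap of high-dimensional cubes. For $0<a\le1$ and $A\ge2$ put
\[
 \|x\|_*:=\max\Big\{\frac{\|x\|_1}{Aad},\frac{\|x\|_\infty}{A}\Big\}.
\]

\begin{lemma}\label{lem:skel}
Let $L\ge40A$ and let $M$ be the largest power of two with $10AM^2\le L$, so that
$M\ge\max\{2,\sqrt{L/(40A)}\}$. There is a family of at most
\[
 (2L/a)^d\,(288A)^{dM}
\]
sequences $(g_1,\dots,g_M)$ in $a\Z^d$, called skeletons, with the following properties.
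\begin{enumerate}
\item Each skeleton has diameter at most $L/3$ and satisfies $\|g_i-g_j\|_*\ge|i-j|$.
\item If $B\subseteq a\Z^d$ and $\bigcup_{g\in B}Q_a(g)$ contains a connected set $S$ of
diameter at least $L/4$ that meets $[0,L]^d$, then $B$ contains a skeleton.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=2^n$, and let $B$ and $S$ be as in b). The $*$-diameter of $S$ exceeds
$2\cdot4^n$. By connectedness, for each $y\in S$ and $1\le l\le n$ there is $y'\in S$ with
$\|y-y'\|_*=4^l$. Define the sequence of level $0$ from $y$ to be $(y)$. The sequence of
level $l$ from $y$ is the sequence of level $l-1$ from $y$, followed by that from $y'$.
Each of these two halves stays within $*$-distance $(4^l-4)/3$ of its first term.

Take the sequence of level $n$ from a point of $S\cap[0,L]^d$ and replace each term by a
point $g\in B$ whose cube contains it. This moves each term by at most $\frac12$ in the
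norm $\|\cdot\|_*$. We call all sequences that can arise in this way skeletons. Terms in
different halves of a block of level $l$ have $*$-distance at least
$(4^l+5)/3\ge2^l$, and the diameter is at most $3A4^n\le L/3$. This proves a).

There are at most $(2L/a)^d$ choices for $g_1$. For each $l$, exactly $M2^{-l}$ of the
steps $g_{j+1}-g_j$ join the halves of a block of level $l$, and they have $*$-norm at
most $2\cdot4^l$. By comparison with the volume of an $\ell^1$-ball, at most
$(e(2\rho A+1))^d\le(9\rho A)^d$ points of $a\Z^d$ have $*$-norm at most $\rho$, for
$\rho\ge1$. Finally, $\prod_{l\ge1}(18A\,4^l)^{2^{-l}}=288A$.
\end{proof}

Distinct points of a skeleton have uniform distance at least $Aa$. Moreover, for
$0<r\le2$,
\begin{equation}\label{eq:overlap}
 \Lambda_d\big(Q_r(g_i)\cap Q_r(g_j)\big)\le r^d\exp\big(-\tfrac12Aad\,|i-j|\big).
\end{equation}
Indeed, the volume vanishes if $\|g_i-g_j\|_\infty\ge2$, and it is always at most
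$r^d\exp(-\|g_i-g_j\|_1/r)$. All these cubes lie in one box of side less than $L$, in
which the lift of $\eta$ is a Poisson process.

\subsection{Entropy and types}

We write $H$ for Shannon entropy. The \emph{type} of a word in $\mathcal A^b$, where
$\mathcal A$ is finite, is the empirical distribution of its letters. There are at most
$(b+1)^{|\mathcal A|}$ types. Let $\nu$ be a type, let $\pi:\mathcal A\to\mathcal A'$ be a
map, and fix a word of type $\pi\nu$. By \cite[Chapter~2]{CK}, the number $n_\nu$ of its
preimages of type $\nu$ satisfies
\begin{equation}\label{eq:types}
 (b+1)^{-|\mathcal A|}e^{b(H(\nu)-H(\pi\nu))}\le n_\nu\le e^{b(H(\nu)-H(\pi\nu))}.
\end{equation}
The \emph{range} of a vector $\xi=(\xi_0,\dots,\xi_k)$ is $\max_i\xi_i-\min_i\xi_i$, and
$\xi_{-i}$ denotes the vector without its $i$-th entry.

\begin{lemma}\label{lem:discrete}
\begin{enumerate}
\item If $\xi$ is a finitely supported random vector in $\Z^{k+1}$ of range at most $m-1$,
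then $\min_iH(\xi_i\mid\xi_{-i})\le h_k+\log m$.
\item For every $h<h_k$ there are $m$ and such a vector, with rational probabilities, for
which $H(\xi_i\mid\xi_{-i})>h+\log m$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $\xi'$ arise from $\xi$ by an independent uniform permutation of the entries.
Conditioning on the permutation shows that
$H(\xi'_0\mid\xi'_{-0})\ge\min_iH(\xi_i\mid\xi_{-i})$. If $U$ is independent and uniform
on $[0,1]^{k+1}$, then $X=(\xi'+U)/m$ is admissible in the definition of $h_k$, and
$h(X_0\mid X_{-0})=H(\xi'_0\mid\xi'_{-0})-\log m$.

b) Take an admissible $X$ with $h(X_0\mid X_{-0})>h$ and put
$\xi_i=\lfloor(m-1)X_i\rfloor$. Then $\xi$ has range at most $m-1$ and
\[
 H(\xi_i\mid\xi_{-i})\ge h(X_i\mid\xi_{-i})+\log(m-1)\ge h(X_i\mid X_{-i})+\log(m-1).
\]
Choose $m$ large and perturb the probabilities to rational ones.
\end{proof}

\section{Vertex-Sampling for partite complexes}\label{sec:sampling}

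A \emph{partite complex} is a finite set $\Sigma\subseteq V_0\times\dots\times V_k$. We
regard its elements as $k$-simplices, called facets, with one vertex of each color
$0,\dots,k$, and we orient them by the order of the colors. An \emph{$i$-line} is a maximal
non-empty set of facets that agree outside the $i$-th entry. Thus $z\in\R^\Sigma$ is a
$k$-cycle if and only if its sum over every line vanishes.

Let $U_i\subseteq\R^\Sigma$ be the space of functions that are constant on $i$-lines, let
$P_i$ be the orthogonal projection onto $U_i$, and put $U_J=\sum_{j\in J}U_j$. We say that
$\Sigma$ has \emph{gap} $\gamma\in(0,1]$ if for every $J\subseteq\{0,\dots,k\}$ all
non-zero eigenvalues of $\sum_{j\in J}P_j$ are at least $\gamma$. These eigenvalues are the
squared non-zero singular values of the summation map $\bigoplus_{j\in J}U_j\to U_J$.
Hence the condition says that every $\phi\in U_J$ can be written as
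\begin{equation}\label{eq:gap}
 \phi=\sum_{j\in J}u_j\quad\text{with}\quad u_j\in U_j,\quad
 \sum_{j\in J}\|u_j\|^2\le\gamma^{-1}\|\phi\|^2 .
\end{equation}
The product $\Sigma\times\Sigma'$ is a partite complex with vertex sets $V_i\times V_i'$.
Its lines are products of lines and its projections are $P_i\otimes P_i'$.

Subspace arrangements of this kind are familiar from Garland's method and its relatives,
see for instance \cite{Kas}. There the subspaces have to be almost orthogonal modulo their
intersections. We need no such hypothesis, and no information on the topology of the
complex.

\begin{lemma}\label{lem:tensor}
Let $P_1,\dots,P_r$ be orthogonal projections in a finite-dimensional Hilbert space
$\mathcal H$. There is $\gamma>0$ such that for all $n\ge1$ every non-zero eigenvalue of
$\sum_jP_j^{\otimes n}$ is at least $\gamma$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=1$ being trivial, and we may take $\mathcal H$
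complex. Write $\mathcal H=\mathcal H_0\oplus\mathcal H_1$, where $\mathcal H_0$ is the
intersection of the images of the $P_j$. Our operator is a direct sum of copies of the
corresponding operators on $\mathcal H_1^{\otimes l}$, $0\le l\le n$. So we may assume that
$\mathcal H_0=0$. Then every product in which all $P_j$ occur has norm less than one, since
a vector whose norm it preserves is fixed by all $P_j$.

Consider the $C^*$-algebra of bounded sequences of operators on the spaces
$\mathcal H^{\otimes n}$, modulo sequences that tend to zero in norm. Let $\mathfrak A$ be
the unital $C^*$-subalgebra generated by the classes $p_j$ of $(P_j^{\otimes n})_n$. Every
word in which all $p_j$ occur is zero in $\mathfrak A$. It follows that each irreducible
representation $\pi$ of $\mathfrak A$ annihilates some $p_j$. Indeed, every non-zero vector
$x$ is cyclic, so if $\pi(p_j)\ne0$ there is a word $w$ with $\pi(p_jw)x\ne0$. If this were
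possible for all $j$, iteration would give a non-zero word containing all letters.

On $(\mathcal H^{\otimes n})^r$ consider the block matrices
\[
 G=(P_i^{\otimes n}P_l^{\otimes n})_{i,l},\qquad
 D=\operatorname{diag}(P_i^{\otimes n}).
\]
The matrix $G$ has the same non-zero eigenvalues as $\sum_jP_j^{\otimes n}$. Define $G_j$
and $D_j$ in the same way, with $P_j$ replaced by $0$. By induction the non-zero
eigenvalues of all $G_j$ are at least some $\gamma'\in(0,1]$ that does not depend on $n$.
With $f(x)=\min\{1,x/\gamma'\}$, the operator $\Pi_j:=D_j-f(G_j)$ is therefore the
projection onto $\operatorname{im}D_j\cap\ker G_j$. Hence
\[
 \operatorname{im}\Pi_j\subseteq\ker G,\qquad G_j+\Pi_j\ge\gamma'D_j .
\]
Since $f$ is continuous, the sequence $G+\sum_j\Pi_j-\gamma'D$ defines a matrix over
$\mathfrak A$. If $\pi(p_j)=0$, then $\pi(G)=\pi(G_j)$ and $\pi(D)=\pi(D_j)$, so $\pi$ maps
this matrix to a positive operator. The direct sum of the irreducible representations is
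faithful \cite[Section~5.1]{Mur}, so the matrix is positive. Consequently
\[
 G+\sum_j\Pi_j\ge\gamma'D-\tfrac12\gamma'I\qquad\text{for all large }n.
\]
A vector $x\in\operatorname{im}G$ satisfies $Dx=x$ and $\Pi_jx=0$ for all $j$. Thus
$\langle x,Gx\rangle\ge\frac12\gamma'\|x\|^2$. The finitely many remaining $n$ only affect
the constant.
\end{proof}

\begin{corollary}\label{cor:gap}
For any partite complexes $\Theta$ and $\Omega$, the complexes $\Theta\times\Omega^n$ have
a gap that does not depend on $n$.
\end{corollary}

\begin{proof}
For each $J$ apply Lemma~\ref{lem:tensor} to $\mathcal H=\R^\Theta\oplus\R^\Omega$. The
space $\R^\Theta\otimes(\R^\Omega)^{\otimes n}$ is an invariant subspace of
$\mathcal H^{\otimes(n+1)}$.
\end{proof}

Next we sample the vertices of one color. As in spectral sparsification \cite{SS}, the tool
is matrix concentration. We use the following case of the matrix Chernoff bound
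\cite[Theorem~1.1]{Tro}. If $Y_v$ are independent random operators on a space $E$ with
$0\le Y_v\le I/q$ and $\sum_v\E Y_v\ge\mu I$, then
\begin{equation}\label{eq:chernoff}
 \Prob\Big(\sum_vY_v\not\ge\tfrac12\mu I\Big)\le\dim(E)\,e^{-\mu q/8}.
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\Sigma$ have gap $\gamma$, and let all its $i$-lines have at least $q$ elements.
Retain each vertex of color $i$ independently with probability $p$, and let $\Sigma'$ be
the set of facets whose vertex of color $i$ is retained. With probability at least
$1-2^{k+1}|\Sigma|e^{-\gamma pq/8}$ both of the following hold.
\begin{enumerate}
\item $\Sigma'$ has gap $\gamma^2/13$.
\item For every $z\in\R^\Sigma$ whose sums over all $j$-lines with $j\ne i$ vanish, there
is $z'$ supported on $\Sigma'$ such that $z'-z$ is a cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in V_i$ let $R_v$ be multiplication by the indicator of the facets containing $v$,
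and let $R$ be the sum of the $R_v$ over the retained vertices. The spaces belonging to
$\Sigma'$ are $RU_0,\dots,RU_k$. Each $R_v$ commutes with $P_j$ for $j\ne i$. In
particular, for $i\notin J$ property \eqref{eq:gap} passes to $\Sigma'$ with the same
$\gamma$.

Now let $i\in J$. Let $N$ be the projection onto $U_{J\setminus\{i\}}^\perp$, which
commutes with all $R_v$. Let $E$ be the orthogonal complement of
$U_i\cap U_{J\setminus\{i\}}$ in $U_i$, and put
\[
 S_v:=P_iR_vNP_i,\qquad S:=\sum_vS_v=P_iNP_i,\qquad S':=P_iRNP_i .
\]
These operators vanish on $E^\perp$ and preserve $E$. An $i$-line has at most one facet
containing $v$, so $0\le S_v\le P_iR_vP_i\le I/q$.

For $g\in E$, decompose $Ng\in U_J$ as in \eqref{eq:gap}. Then
$g-u_i\in U_i\cap U_{J\setminus\{i\}}$ is orthogonal to $g$, whence
$\|g\|^2\le\|u_i\|^2\le\gamma^{-1}\|Ng\|^2$. This means that $S\ge\gamma I$ on $E$. Apply
\eqref{eq:chernoff} to each of the $2^k$ sets $J$, and apply the scalar Chernoff bound to
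the number of retained facets in each $i$-line. With the stated probability we obtain, for
all $J\ni i$,
\begin{equation}\label{eq:good}
 S'\ge\tfrac12p\gamma I\ \text{ on }E,\qquad \|Rg\|^2\le2p\|g\|^2\ \text{ for all }g\in U_i .
\end{equation}

a) Every $\phi\in RU_J$ has the form $Rg+Rf$ with $g\in E$ and
$f\in U_{J\setminus\{i\}}$. Since $N\phi=RNg$, \eqref{eq:good} gives
\[
 \|\phi\|^2\ge\langle g,S'g\rangle\ge\tfrac14\gamma\|Rg\|^2 .
\]
Therefore $\|Rf\|\le3\gamma^{-1/2}\|\phi\|$. Decomposing $Rf$ by the case $i\notin J$, we
get a decomposition of $\phi$ whose squared norms sum to at most
$(4\gamma^{-1}+9\gamma^{-2})\|\phi\|^2$.

b) Take $J=\{0,\dots,k\}$. By assumption $z\perp U_{J\setminus\{i\}}$, so $P_iz\in E$. By
\eqref{eq:good} there is $g\in E$ with $S'g=P_iz$. Then $z':=RNg$ is supported on
$\Sigma'$, is orthogonal to $U_j$ for $j\ne i$, and satisfies $P_iz'=P_iz$.
\end{proof}

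\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemmas \ref{lem:zeros} and \ref{lem:h}: Zeros and Entropy}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
We first show that $z_{d-1}<5d$. Let $|x|\ge5d$ and $\tau_n=x^{-n}T_n(x)$. The usual
recursion for Touchard polynomials reads
$\tau_{n+1}=\sum_{j=0}^n\binom njx^{-j}\tau_{n-j}$, with $\tau_0=1$. By induction,
$|\tau_{n+1}|\ge(2-e^{2/5})|\tau_n|\ge\frac12|\tau_n|$ for $n<d$. Hence $T_d(x)\ne0$.

Next let $x=de^{-v}$ with $v\ge1$. Then $T_d(x)=\E Z^d$ for a Poisson variable $Z$ of mean
$x$. The inequality $Z^d\le(d/(ev))^de^{vZ}$ gives $T_d(x)\le(d/v)^d$. The event
$Z=\lceil d/v\rceil$ gives $T_d(x)\ge e^{-2d-v}(d/v)^d$. Thus
$\Psi(v):=\log d+\sum_{j=1}^{d-1}\log\max\{de^{-v},z_j\}$ satisfies
\[
 -3d\le\Psi(v)-d\log(d/v)\le v ,
\]
and $-\Psi'(v)$ is almost everywhere the number of $j$ with $z_j\le de^{-v}$.

Put $u=d/k$. Then $\Psi(u)-\Psi(8u)\le(\log8+4)d<7uk$, which forces $z_k>de^{-8u}$. If
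$u\ge e^5$, then $\Psi(e^{-5}u)-\Psi(u)\ge d>(k-1)u$, which forces
$z_k\le d\exp(-e^{-5}u)$. If $u<e^5$, then $z_k<5d\le5e\,d\exp(-e^{-5}u)$. This proves the
two-sided bound.

Finally fix $k$ and $y>0$, and consider the series in \eqref{eq:chi} on the circle
$|\lambda|=y(k/(k+1))^d$. The ratio of the moduli of the terms $j+1$ and $j$ is
\[
 \frac y{j+1}\Big(\frac{1+1/j}{1+1/k}\Big)^d .
\]
For large $d$, one term therefore exceeds the sum of the moduli of all others. This is the
term $j=k$ if $y<k+1$ and the term $j=k+1$ if $y>k+1$. By Rouch\'e's theorem the circle
encloses $k$, respectively $k+1$, zeros including the origin. The asymptotic formula
follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Let $N\ge k+1$ and $\ell>0$. Take the uniform distribution on the vectors in $\R^N$ of
range at most $1$ whose minimum lies in $[0,\ell]$. This set has volume $N\ell$. Given $j$
entries of range $1-s$ and not within distance $1$ of $0$ or $\ell$, the admissible values
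of the other entries have volume $1+(N-j)s$. To see this, distinguish which entry is the
smallest; the same integral occurs in the variance computation of \cite{Gry}. Hence, for
$j\ge2$, the entropy of $j$ entries is $\log(N\ell)-\Phi_N(j)+O(1/\ell)$, where
\[
 \Phi_N(j):=\frac{j(j-1)}N\int_0^1(1-s)^{j-2}\,\psi\big(1+(N-j)s\big)\,ds,
 \qquad\psi(y):=y\log y .
\]
By exchangeability, the conditional entropy of one entry given $j$ others does not increase
with $j$. Letting $\ell\to\infty$, we obtain for $2\le k<j\le N$
\begin{equation}\label{eq:Phi}
 h_k\ge\Phi_N(k)-\Phi_N(k+1)\ge\frac{\Phi_N(k)-\Phi_N(j)}{j-k}.
\end{equation}

For $N=k+1$ this says $h_k\ge\frac k{k+1}\E\psi(1+s)$, where $s$ has density
$(k-1)(1-s)^{k-2}$ and mean $1/k$. Strict convexity of $\psi$ gives $h_k>\log(1+1/k)$. For
$k=2$ the lower bound equals $\frac23\int_1^2\psi=\frac43\log2-\frac12$.

Now let $N=2k\to\infty$ and $j/N\to\theta\in(0,1)$. Substituting $s=y/j$, dominated
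convergence and integration by parts give
\[
 \Phi_N(j)\to\varphi(\theta):=(1-\theta)\Big(1+\int_0^\infty e^{-y}
 \log\big(1+\tfrac{1-\theta}\theta\,y\big)\,dy\Big).
\]
Let $\mathsf g=\int_0^\infty e^{-y}\log(1+y)\,dy=\int_0^\infty e^{-y}(1+y)^{-1}dy
=0.5963\ldots$ be the Gompertz constant. Using \eqref{eq:Phi} and then letting
$\theta\downarrow\frac12$, we get
\[
 \liminf_{k\to\infty}kh_k\ge-\tfrac12\varphi'(\tfrac12)
 =\tfrac12\big(1+\mathsf g+2(1-\mathsf g)\big)=\tfrac12(3-\mathsf g)>\tfrac65 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}: All Degrees}

In this subsection $u:=d/k\ge1$, and $L\ge d/\delta_0$ is larger than any absolute constant
that we need.

\begin{proof}[Proof of Theorem~\ref{thm:all} a)]
Suppose that there is a giant $k$-cycle. Split its support into classes that are connected
through common $(k-1)$-faces. The restriction to each class is a cycle, so one of these
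restrictions is giant. Lift its support to $\R^d$ and choose one class $Y$ of the lift. It
projects onto the whole support.

For a simplex $\sigma$ of $Y$, the box $I(\sigma)=\bigcap_{x\in\sigma}Q_1(x)$ is non-empty.
Let $S$ be the union of these boxes over the $(k-1)$-simplices of $Y$. It is connected,
because the boxes of the faces of a $k$-simplex $\tau$ all contain $I(\tau)$. Every vertex
of $Y$ is within distance $\frac12$ of $S$. If $S$ had diameter less than $L/4$, the image
of the cycle would lie in a contractible box. So $S$ has diameter at least $L/4$, and after
a translation by a period it meets $[0,L]^d$. Moreover $\eta(Q_1(y))\ge k$ for all
$y\in S$.

Apply Lemma~\ref{lem:skel} with $a=1/k$ and $A=52$. We find a skeleton such that each cube
$Q^j:=Q_{1+a}(g_j)$ contains at least $k$ points. For a fixed skeleton let $m(x)$ be the
number of these cubes that contain $x$. Considering the first and the last such cube and
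using \eqref{eq:overlap}, we obtain
\[
 \int\big(e^{13u\,m(x)}-1\big)\,dx
 \le\sum_{i\le j}e^{13u(j-i+1)}\Lambda_d(Q^i\cap Q^j)
 \le\sum_{i\le j}e^{14u-13u(j-i)}\le2Me^{14u}.
\]
Since $\lambda e^{14u}\le d$, the exponential Markov inequality gives
\[
 \Prob\Big(\sum_{j}\eta(Q^j)\ge kM\Big)\le e^{-13dM+2dM}.
\]
As $288\cdot52<e^{10}$, a giant $k$-cycle exists with probability at most
$(2Lk)^de^{-dM}$. This is at most $\exp(-cd\sqrt L)$, because $k\le L$ and
$M\ge\sqrt{L/2080}$.
\end{proof}

For part b) we use cubes of side slightly larger than one. Their volume is exponentially
large in $u$, but a typical point is close to the boundary in only few coordinates. Put
$\eps:=1/(256k)$. Call the coordinate $i$ of a point $x$ \emph{extreme for $g$} if
$|x_i-g_i|>\frac12-3\eps$. For $J\subseteq\{1,\dots,d\}$ let $C(g,J)$ be the set of points
of $Q_{1+2\eps}(g)$ that have at most $16\eps d$ extreme coordinates for $g$, none of them
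in $J$.

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item If $|J|\le d/8$, then $\Lambda_d(C(g,J))\ge\frac12e^{u/512}$.
\item Let $y^l\in C(g^l,\emptyset)$ and $\|g^l-g\|_\infty\le2\eps$ for $l=1,\dots,2k$. Then
there is $J$ with $|J|\le d/8$ such that all points of $C(g,J)$ are within distance $1$ of
all $y^l$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Without the bound on the number of extreme coordinates we have a box of volume
$(1-6\eps)^{|J|}(1+2\eps)^{d-|J|}\ge e^{\eps d/2}$. A uniform point of this box has at most
$8\eps d$ extreme coordinates in expectation. Now use Markov's inequality.

b) Let $J$ consist of the coordinates in which some $y^l$ is extreme for $g^l$. Then
$|J|\le32k\eps d=d/8$. Let $x\in C(g,J)$. In every coordinate at most one of $x$ and $y^l$
is extreme, so $|x_i-y^l_i|\le(\frac12+\eps)+2\eps+(\frac12-3\eps)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all} b)]
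Choose $a\in[\eps/2,\eps]$ with $L/a\in\N$. Call $g\in a\Z^d$ \emph{bad} if $C(g,J)$
contains no point of $\eta$ for some $J$ with $|J|\le d/8$. Let $S$ be the union of the
cubes $Q_a(g)$ over the bad points.

Apply Lemma~\ref{lem:skel} with $A=4096$. Fix a skeleton and sets $J_1,\dots,J_M$ of size
at most $d/8$, and put $C_j=C(g_j,J_j)$. By \eqref{eq:overlap}, for each $j$,
\[
 \sum_{i<j}\Lambda_d(C_i\cap C_j)\le\sum_{l\ge1}e^{u/128-4ul}\le\tfrac14 .
\]
By Lemma~\ref{lem:test}~a), the union of the $C_j$ has volume at least
$\frac14Me^{u/512}$. It is therefore empty of points with probability at most $e^{-16dM}$.
There are at most $2^{dM}$ choices of the sets $J_j$, and $2\cdot288\cdot4096<e^{15}$.
Hence $S$ is small except with probability $(1024Lk)^de^{-dM}\le\exp(-cd\sqrt L)$.

Assume that $S$ is small and fix a class in $H_k(\T^d;\Z)$. By Lemma~\ref{lem:dual} it is
represented in a $k$-dimensional subcomplex $Y\subseteq\T^d\setminus S$ of a triangulation
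whose simplices have diameter at most $\eps$. For a vertex $v$ of $Y$ let $g(v)$ be a
nearest grid point. It is not bad. For a simplex $s$ of $Y$ let $\VR_s$ be the subcomplex
of $\VR$ induced on
\[
 \eta\cap\bigcup_{v\text{ vertex of }s}C(g(v),\emptyset).
\]
These subcomplexes increase with $s$. The grid points $g(v)$, $v\in s$, are within $2\eps$
of each other, so $\VR_s$ is $(k-1)$-connected by Lemmas~\ref{lem:test}~b) and
\ref{lem:conn}.

By induction over the skeleta of $Y$ we can thus construct a continuous map
$\phi:Y\to\VR$ with $\phi(s)\subseteq\VR_s$ for all $s$. The map $\iota\circ\phi$ moves
points by at most $1$, so it is homotopic to the inclusion. Hence the class lies in the
image of $\iota_*$. Since $H_*(\T^d;\Z)$ is free, surjectivity over $\Z$ implies
surjectivity over every field.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy} and Corollary \ref{cor}: Entropy Threshold}

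In this subsection $d$ is large and $L\ge800d$. Constants $C$ may depend on $k$ and $\eps$,
but not on $d$, $L$ or $\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:entropy} a)]
We use $k+1$ coordinates to follow a cycle of the torus. The remaining coordinates provide
the freedom that is needed to move this cycle onto the points of $\eta$.

\textbf{Step 1: The base complex.} Put $h=h_k-\eps/2$ and take $m$ and $\xi$ from
Lemma~\ref{lem:discrete}~b). By the proof of that lemma we may take $m$ so large that
$me^h>1$. Let $b$ be a large multiple of the denominators in the law of $\xi$. Let $\Omega$
be the set of integer matrices with $k+1$ rows and $b$ columns whose word of columns has
this law as its type. It is a partite complex, the $i$-th row being the vertex of color
$i$. By \eqref{eq:types} we can fix $b$ so that every line of $\Omega$ has at least
\[
 q:=(me^h)^b>1
\]
elements. Write $d=k+1+nb+d'$ with $0\le d'<b$. The vertices of $\Omega^n$ are points of
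$\Z^{nb}$, and the vertices of a facet are within distance $m-1$ of each other.

\textbf{Step 2: The embedding.} Choose $a\in[\frac14,\frac13]$ with $L/a\in\N$, and divide
$\T^{k+1}$ into cubes with corners in $a\Z^{k+1}$. Let $\Delta$ be the barycentric
subdivision of the $k$-dimensional skeleton of this cubical complex. It is a partite
complex if we color the center of each cell by its dimension. Its vertices lie in
$\frac a2\Z^{k+1}$, and adjacent vertices have distance $a/2$.

Put $\Sigma=\Delta\times\Omega^n$. To a vertex $(w,v)$ of $\Sigma$ assign the box
\[
 Q_{a/2}(w)\times\tfrac1m\big(v+[0,1]^{nb}\big)\times[0,1]^{d'}\subseteq\T^d,
\]
and call the vertex \emph{open} if its box contains a point of $\eta$. The entries of $v$
are bounded by a constant, so these boxes have disjoint interiors. The vertices are
therefore open independently, with probability
$p=1-\exp(-\lambda(a/2)^{k+1}m^{-nb})$. For some $\beta>0$ and all large $d$,
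\begin{equation}\label{eq:pq}
 pq^n\ge\tfrac12\min\big\{q^n,\,8^{-k-1}\lambda e^{hnb}\big\}\ge2e^{\beta d}.
\end{equation}

Choose one point of $\eta$ in the box of each open vertex. The union of the boxes of a
facet has diameter at most $1$. So the complex of facets with only open vertices is
embedded in $\VR$. On it, $\iota$ is within constant distance of the projection
$\Sigma\to\Delta\subseteq\T^{k+1}\times\{0\}$, and hence homotopic to this projection.

\textbf{Step 3: Good vertices.} For a vertex $w$ of $\Delta$ let $\St(w)$ be the set of
facets containing $w$, and put $\Sigma_w=\St(w)\times\Omega^n$. A superscript $(i)$ will
indicate the facets whose vertices of colors $0,\dots,i-1$ are open. We call a vertex $w$
of color $i$ \emph{good} if it has the following two properties.
\begin{itemize}
\item[(G1)] The conclusion of Lemma~\ref{lem:sample}~b) holds for $\Sigma_w^{(i)}$ and its
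subset $\Sigma_w^{(i+1)}$.
\item[(G2)] For every $s\in\St(w)$ and every $j$, each $j$-line of $\{s\}\times\Omega^n$
contains at least $e^{\beta d}$ facets whose vertex of color $j$ is open.
\end{itemize}

Up to isomorphism there are only $k+1$ complexes $\St(w)$. By Corollary~\ref{cor:gap}, all
$\Sigma_w$ have a gap $\gamma_0$ that is independent of $d$ and $L$. Apply
Lemma~\ref{lem:sample} to the colors $0,\dots,i$ in turn. Sampling one color either keeps
or deletes a whole line of any other color. Hence the lines of the color to be sampled next
always have at least $q^n$ elements. The successive gaps $\gamma_{l+1}=\gamma_l^2/13$ are
constants, and $|\Sigma_w|\le e^{Cd}$. Together with \eqref{eq:pq} and the Chernoff bound
for (G2), this shows that
\[
 \Prob(w\text{ is not good})\le e^{Cd}\exp(-e^{\beta d}/C)\le e^{-d^2}.
\]

Call $g\in a\Z^{k+1}$ \emph{bad} if some vertex of $\Delta$ within distance $k+1$ of $g$ is
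not good. This event has probability at most $Ce^{-d^2}$. It depends only on the points of
$\eta$ whose first $k+1$ coordinates are within distance $k+2$ of $g$. Apply
Lemma~\ref{lem:skel} in dimension $k+1$ with $A=8k+20$. Since $Aa>2(k+2)$, the points of a
skeleton are bad independently. So the union $S\subseteq\T^{k+1}$ of the cubes $Q_a(g)$
over the bad points is small, except with probability
\[
 (8L)^{k+1}\big(Ce^{-d^2}\big)^M\le d^{-k-1}\exp(-d\sqrt L).
\]

\textbf{Step 4: Rerouting.} Assume that $S$ is small and fix a class in
$H_k(\T^{k+1};\Z)$. By Lemma~\ref{lem:dual} it is represented by a cellular cycle in the
union of the closed cubes of the grid that meet $\T^{k+1}\setminus S$. Subdividing, we
obtain a cycle $\zeta$ of $\Delta$. Each point of its support is within distance $1$ of a
grid point that is not bad. Hence all vertices of $\Delta$ within distance $k$ of the
support are good.

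The function $z^{(0)}(s,\omega):=\zeta(s)/|\Omega|^n$ is a cycle of $\Sigma$ that projects
to $\zeta$. Suppose that, for some $i\le k$, we have a cycle $z^{(i)}$ on $\Sigma^{(i)}$
that projects to $\zeta$ and lies over the $i$-neighborhood of the support of $\zeta$.
Write $z^{(i)}=\sum_wz_w$, where $w$ runs over the vertices of $\Delta$ of color $i$ and
$z_w$ is the restriction to $\Sigma_w$.

For $j\ne i$, every $j$-line of $\Sigma$ lies in a single $\Sigma_w$. So the sums of $z_w$
over the $j$-lines vanish. If $z_w\ne0$, then $w$ is good, and (G1) provides $z_w'$ on
$\Sigma_w^{(i+1)}$ such that $z'_w-z_w$ is a cycle. This difference projects to a
$k$-cycle of the $k$-dimensional cone $\St(w)$, that is, to zero. Therefore
$z^{(i+1)}:=\sum_wz_w'$ is a cycle on $\Sigma^{(i+1)}$ that projects to $\zeta$ and lies
over the $(i+1)$-neighborhood of the support of $\zeta$.

The final cycle $z^{(k+1)}$ uses only open vertices. By Step~2 it is a real cycle of $\VR$
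whose image in $H_k(\T^d;\R)$ is the given class. It is supported on the facets with only
open vertices that lie over stars of good vertices. By (G2) these facets form a subcomplex
of the $e^{\beta d}$-core.

Finally, $H_k(\T^d;\R)$ is spanned by the classes of the coordinate subtori. Repeating the
argument for each of the at most $d^{k+1}$ choices of $k+1$ coordinates completes the
proof.
\end{proof}

For part b) we charge each $k$-simplex to a face over which it is unlikely to occur.

\begin{lemma}\label{lem:charge}
For large $d$ one can assign, measurably, to every set $\sigma\subseteq\T^d$ of $k$ points
with diameter at most $1$ a set $\Gamma(\sigma)$ within distance $1$ of $\sigma$, such that
\[
 \Lambda_d(\Gamma(\sigma))\le e^{(h_k+\eps/2)d},
\]
and such that every set of $k+1$ points with diameter at most $1$ has the form
$\sigma\cup\{x\}$ with $x\in\Gamma(\sigma)$.
\end{lemma}

\begin{proof}
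Fix $m$ with $\log(1+2/m)\le\eps/4$. Divide the torus into half-open cubes whose side lies
in $[\frac1{m+1},\frac1m]$. Let $\mathcal A$ be the finite set of vectors in $\Z^{k+1}$ of
range at most $m+1$, modulo the addition of constants. For a tuple $(x_0,\dots,x_k)$ of
diameter at most $1$, the indices of the cubes containing its points give an element of
$\mathcal A$ in each coordinate. Let $\nu$ be the type of the resulting word in
$\mathcal A^d$. Let $\nu_{-i}$ be its image under deletion of the $i$-th entry, again modulo
constants.

Draw an element from $\nu$, represent it with minimum $0$, and add an independent uniform
constant from $\{1,\dots,N\}$. The resulting vector $\xi$ satisfies
\[
 H(\xi)=H(\nu)+\log N,\qquad H(\xi_{-i})\le H(\nu_{-i})+\log(N+m+1).
\]
Apply Lemma~\ref{lem:discrete}~a) and let $N\to\infty$. We obtain an index $i=i(\nu)$ with
\[
 H(\nu)-H(\nu_{-i})\le h_k+\log(m+2).
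\]

Let $\Gamma(\sigma)$ consist of all $x$ such that $\sigma\cup\{x\}$ has diameter at most
$1$ and has an ordering, of some type $\nu$, in which $x$ is in position $i(\nu)$. By
\eqref{eq:types},
\[
 \Lambda_d(\Gamma(\sigma))\le(k+1)!\,(d+1)^{|\mathcal A|}(1+2/m)^de^{h_kd},
\]
which gives the claim for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy} b)]
Put $K_1=\lceil d^{1/3}\rceil$. Call $g\in\Z^d$ \emph{bad} if $Q_{16d}(g)$ contains more
than $d^{3d}$ simplices of dimension $k$, or if it contains a $(k-1)$-simplex $\sigma$ with
at least $K_1$ further points of $\eta$ in $\Gamma(\sigma)$. We have $\lambda\le1$ and
$\lambda\Lambda_d(\Gamma(\sigma))\le e^{-\eps d/2}$. The Mecke formula and Markov's
inequality give
\[
 \Prob(g\text{ is bad})\le(16d)^d\,2^{kd}\big(d^{-3d}+e^{-\eps dK_1/2}\big)\le(C/d^2)^d .
\]

Let $Y$ be the $d$-core. We claim that $g$ is bad whenever $Q_1(g)$ meets $\iota(Y)$.
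Suppose that it is not, and let $n_j(r)$ be the number of $j$-simplices of $Y$ in
$Q_{2r}(g)$. Then $n_k(2)\ge1$. For $r\le8d-1$, Lemma~\ref{lem:charge} and the definition of
the core give
\[
 n_k(r)\le K_1\,n_{k-1}(r),\qquad d\,n_{k-1}(r)\le(k+1)\,n_k(r+1).
\]
Hence $n_k(r+1)\ge\sqrt d\,n_k(r)$ and $n_k(8d)\ge d^{4d-1}>d^{3d}$, a contradiction.

Apply Lemma~\ref{lem:skel} with $a=1$ and $A=20d$. Whether $g$ is bad depends only on the
points within distance $8d+1$ of $g$, so the points of a skeleton are bad independently.
We have $M\ge2$ and $L\le800dM^2$. Therefore the probability that $\iota(Y)$ is not small
is at most
\[
 (2L)^d(5760d)^{dM}(C/d^2)^{dM}\le(C'/\sqrt d\,)^{dM}\le e^{-30dM}\le\exp(-\sqrt{dL}).
\]
If $\iota(Y)$ is small, then $Y$ has no giant cycle by Lemma~\ref{lem:dual}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
a) For $k\ge15d/\log d$ we have $de^{-14d/k}\ge d^{1/15}\to\infty$. For
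$k=\lceil d/(513\log d)\rceil$ we have $64de^{-d/(512k)}\to0$. Apply Theorem~\ref{thm:all}
and a union bound over $k$.

b) By Lemma~\ref{lem:zeros}, $d^{-1}\log z_k\to-\log(1+1/k)$. By
Theorem~\ref{thm:entropy}~a), any positive $c_k<h_k-\log(1+1/k)$ will do, and such a number
exists by Lemma~\ref{lem:h}. For large $k$ the same lemma gives
$h_{\lfloor6k/5\rfloor}>1/k>\log(1+1/k)$, so the argument applies in degree
$\lfloor6k/5\rfloor$ as well.
\end{proof}

\end{document}
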